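# A SHORT PROOF OF THE FENCHEL–MOREAU THEOREM FOR CONVEX VECTOR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R^m$ be ordered by a closed, convex and pointed cone, and let $f$ be a convex function from a convex set $D\subseteq R^n$ to $R^m$. Tan and Tinh proved that the Pareto biconjugate of $f$ equals $f$ at each $x\in D$ at which $f$ is continuous along some segment from the relative interior of $D$. We give a short, self-contained proof. One convolution of the directional derivative produces subgradients, and a weighted sum of two inequalities finishes the argument. The same argument shows that the continuity condition is necessary.

*Key words and phrases.* Convex vector function, Pareto-supremum, conjugate map, subgradient, directional derivative.

## 1. INTRODUCTION

The Fenchel–Moreau theorem recovers a closed convex function from its conjugate. For vector functions, conjugates have been based on efficient points [12], weakly efficient points [5] and strong suprema [2]. Tan and Tinh [11] extended the last construction to any closed, convex and pointed ordering cone. Their central result, [11, Theorem 3.17], says that a convex vector function $f$ on $D$ satisfies $f^{**}(x)=f(x)$ at each $x\in D$ where the following condition holds:

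$$f(x)=\lim_{t\uparrow1}f(tx+(1-t)x_0)\quad\text{for some }x_0\in\operatorname{ri}D.\tag{H}$$

Tinh and Kim [13] later gave a version for closed functions. (We cite that paper from memory and have not compared its proof with ours.)

The proof in [11] has three substantial ingredients. The first is the existence of subgradients on $\operatorname{ri}D$, imported from [6, Theorem 4.12]. The second is a convergence lemma for subgradients along a segment [11, Lemma 3.16], proved by scalarization and a case analysis. The third is a calculus of Pareto-suprema, founded on Zorn's lemma.

The first ingredient is a real difficulty, because the order need not be a lattice order and so the Hahn–Banach–Kantorovich theorem does not apply. Known ways around it include

- (i) general subdifferentiability theorems under conditions on the domain space [1], [14];
- (ii) successive linearization by directional minorants [4], [7];
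- (iii) limits of Jacobians, which rest on differentiability almost everywhere (cf. [3]).

In this note the first ingredient is proved by a single convolution, with no induction, compactness argument or differentiability theorem. The other two are eliminated, and interior and boundary points are treated together. We use no lemma from [6] or [11], and not even the scalar Fenchel–Moreau theorem.

Two ideas are borrowed. Taking subgradients along the segment in (H) is the idea of [11]. For real functions, averaging the directional derivative to obtain a subgradient is known: it gives the Steiner point of the subdifferential (see [10]), and a Gaussian form appears in Nesterov and Spokoiny [8]. Our contribution is to apply this averaging in the cone order and to replace the convergence lemma by inequality (5) below.

Section 2 fixes the notation, Section 3 constructs subgradients, and Section 4 proves the theorem and its converse. Section 5, on which the proof does not depend, gives short proofs of two other principal results of [11].

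## 2. ORDER AND SUPREMUM

Throughout, $C\subseteq R^m$ is a closed convex cone with $C\cap(-C)=\{0\}$. Its interior may be empty. We write $a\preceq b$ when $b-a\in C$. Such inequalities may be added, multiplied by nonnegative numbers and passed to the limit. Taking limits of Riemann sums, we may also integrate them when both sides are continuous with compact support.

**Definition 2.1** ([11]). For a nonempty set $S\subseteq R^m$, let $\operatorname{Ub}S$ be the set of all $u$ with $s\preceq u$ for every $s\in S$. The *Pareto-supremum* $\operatorname{Sup}S$ is the set of minimal elements of $\operatorname{Ub}S$.

If $\operatorname{Ub}S$ has a least element $a$, then $\operatorname{Sup}S=\{a\}$, since $\preceq$ is antisymmetric. This applies in particular when $a$ is the greatest element of $S$.

A function $f$ from a nonempty convex set $D\subseteq R^n$ to $R^m$ is *convex* if
$$f(tz+(1-t)z')\preceq tf(z)+(1-t)f(z')\qquad(z,z'\in D,\ 0\le t\le1).$$

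**Remark 2.2.** The linear functionals that are nonnegative on $C$ span the dual of $R^m$. Otherwise they would all vanish at some $v\neq0$, and the separation theorem would give $\pm v\in C$. Taking $m$ independent such functionals as coordinates, we assume from now on that
$$C\subseteq R^m_+ .$$
The order is still the one defined by $C$, but now *each component of a convex vector function is a convex real function*.

We shall use three elementary facts:

- A convex real function on an interval has a finite right derivative at each interior point.
- A convex real function on a finite-dimensional vector space is continuous [9, Corollary 10.1.1].
- If $x\in D$, $x_0\in\operatorname{ri}D$ and $0\le t<1$, then $tx+(1-t)x_0\in\operatorname{ri}D$ [9, Theorem 6.1].

## 3. DIRECTIONAL DERIVATIVES AND SUBGRADIENTS

Let $f:D\to R^m$ be convex. A linear map $A:R^n\to R^m$ is a *subgradient* of $f$ at $y\in D$, written $A\in\partial f(y)$, if
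$$A(z-y)\preceq f(z)-f(y)\qquad(z\in D).$$
The statement of the next lemma is known; see [6, Theorem 4.12].

**Lemma 3.1.** *If $y\in\operatorname{ri}D$, then $\partial f(y)\neq\emptyset$.*

*Proof.* Let $V$ be the linear span of $D-y$. If $V=\{0\}$, take $A=0$. Otherwise, consider the directional derivative
$$p(v)=f'(y;v)=\lim_{t\downarrow0}\frac{f(y+tv)-f(y)}{t}\qquad(v\in V).$$
It exists because the components of $f$ are convex, and it is positively homogeneous. Convexity of $f$ gives, for small $t>0$,
$$f\big(y+\tfrac t2(w+v)\big)\preceq\tfrac12f(y+tw)+\tfrac12f(y+tv),\qquad f(y+t(z-y))\preceq(1-t)f(y)+tf(z).$$
Subtracting $f(y)$, dividing by $t$ and letting $t\downarrow0$, we get
$$p(w+v)\preceq p(w)+p(v)\qquad(w,v\in V),\tag{1}$$
$$p(z-y)\preceq f(z)-f(y)\qquad(z\in D).\tag{2}$$
In particular $p$ is convex on $V$, hence continuous.

Fix a compactly supported $C^1$ function $\rho\ge0$ on $V$ with integral $1$, and put
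$$q(v)=\int_Vp(w+v)\rho(w)\,dw=\int_Vp(w)\rho(w-v)\,dw\qquad(v\in V).$$
Differentiation under the second integral shows that $q$ is $C^1$. Let $A$ be its derivative at $0$, extended linearly from $V$ to $R^n$. The first integral and (1) give
$$q(tv)-q(0)\preceq p(tv)=t\,p(v)\qquad(t>0).$$
Dividing by $t$ and letting $t\downarrow0$ yields $Av\preceq p(v)$ for all $v\in V$. By (2), $A\in\partial f(y)$. $\square$

## 4. CONJUGATE MAPS

**Definition 4.1** ([11]). For a linear map $A:R^n\to R^m$ and a point $x\in R^n$, put
$$f^*(A)=\operatorname{Sup}\{Az-f(z):z\in D\},$$
$$M(x)=\{Ax-b:\ A\text{ linear},\ b\in f^*(A)\},\qquad f^{**}(x)=\operatorname{Sup}M(x).$$

If $A\in\partial f(y)$, then $Ay-f(y)$ is the greatest element of $\{Az-f(z):z\in D\}$. So $f^*(A)=\{Ay-f(y)\}$, and therefore
$$f(y)+A(x-y)\in M(x).\tag{3}$$
Since $\operatorname{ri}D\ne\emptyset$, Lemma 3.1 shows that $M(x)$ is nonempty, so $f^{**}$ is well defined.

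We can now prove [11, Theorem 3.17].

**Theorem 4.2.** *Let $R^m$ be ordered by a closed, convex and pointed cone, and let $f$ be a convex function from a nonempty convex set $D\subseteq R^n$ to $R^m$. If (H) holds at $x\in D$, then $f^{**}(x)=\{f(x)\}$.*

*Proof.* We show that $f(x)$ is the least upper bound of $M(x)$. It is an upper bound, since $b\in f^*(A)$ implies $Ax-f(x)\preceq b$.

Let $u$ be any upper bound of $M(x)$. With $x_0$ as in (H) and $0<t<1$, put $y_t=tx+(1-t)x_0\in\operatorname{ri}D$, and take $A\in\partial f(y_t)$ by Lemma 3.1. By (3) and the definition of a subgradient,
$$f(y_t)+A(x-y_t)\preceq u,\qquad f(y_t)+A(x_0-y_t)\preceq f(x_0).\tag{4}$$
Add these inequalities with weights $t$ and $1-t$. The terms containing $A$ cancel, leaving
$$f(y_t)\preceq tu+(1-t)f(x_0).\tag{5}$$
Letting $t\uparrow1$ and using (H), we obtain $f(x)\preceq u$. $\square$

Inequality (5) was derived without (H), so it also identifies $f^{**}$ at the remaining points of $D$.

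**Corollary 4.3.** *Let $f:D\to R^m$ be convex. For all $x\in D$ and $x_0\in\operatorname{ri}D$, the limit $\ell=\lim_{t\uparrow1}f(tx+(1-t)x_0)$ exists and $f^{**}(x)=\{\ell\}$. Hence $f^{**}(x)=\{f(x)\}$ if and only if (H) holds at $x$.*

*Proof.* Define $y_t$ as above. Each component of $(f(y_t)-f(x_0))/t$ is nondecreasing on $(0,1]$, so it is bounded above by its value at $1$ and converges as $t\uparrow1$. Thus $\ell$ exists. If $b\in f^*(A)$, then $Ay_t-b\preceq f(y_t)$, and in the limit $Ax-b\preceq\ell$. So $\ell$ is an upper bound of $M(x)$. By (5), it is the least one. $\square$

## 5. TWO FURTHER RESULTS

The coordinates of Remark 2.2 and a standard scalarization give [11, Theorem 2.16] without Zorn's lemma.

**Proposition 5.1.** *For a nonempty set $S\subseteq R^m$, $\operatorname{Sup}S\ne\emptyset$ if and only if $\operatorname{Ub}S\neq\emptyset$.*

*Proof.* Necessity is clear. For sufficiency, take $s\in S$ and $b\in\operatorname{Ub}S$. The set $K=\{u\in\operatorname{Ub}S:u\preceq b\}$ is nonempty and closed. It is also bounded, since its points lie between $s$ and $b$ in every coordinate. Let $k$ minimize the sum of the coordinates on $K$. If $u\in\operatorname{Ub}S$ and $u\preceq k$, then $u\in K$, so the coordinates of $k-u$ are nonnegative and have sum at most $0$. Hence $u=k$, and $k\in\operatorname{Sup}S$. $\square$

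Lemma 3.1 gives [11, Proposition 4.5], and shows that the supremum there is attained.

**Proposition 5.2.** *Let $f:D\to R^m$ be convex, let $y\in\operatorname{ri}D$, and let $v$ lie in the span $V$ of $D-y$. Then $f'(y;v)$ is the greatest element of $\{Av:A\in\partial f(y)\}$.*

*Proof.* Write $p=f'(y;\cdot)$. The definitions give $Av\preceq p(v)$ for every $A\in\partial f(y)$. Apply Lemma 3.1 to the convex function $p:V\to R^m$ at $v$. With (1), it gives a linear map $B$ such that
$$Bw\preceq p(v+w)-p(v)\preceq p(w)\qquad(w\in V).$$
By (2), $B\in\partial f(y)$. Taking $w=-v$ in the first inequality gives $p(v)\preceq Bv$, so $Bv=p(v)$. $\square$
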